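# Identification and estimation of uniformly elliptic diffusions from one transition density

Claude

*Autonomous unpublished manuscript*

## Summary

The transition density of a scalar diffusion at one sampling interval determines its drift and diffusion functions. In several dimensions this remains true under time reversibility, but it fails for linear models, a phenomenon known as aliasing. We consider smooth uniformly elliptic diffusions on $\mathbb R^d$, with standard bounds on derivatives and with drift of order $|x|^\gamma$ for some $\gamma<1$. Within this class, one transition density determines the drift and the diffusion matrix, and hence the transition density at every horizon. Neither reversibility nor stationarity is assumed, and the result fails for $\gamma=1$. For smooth elliptic diffusions on a compact state space, the diffusion matrix is always determined, and the drift is determined if and only if the model has no continuous symmetry. On a torus of dimension $d\ge2$, near any smooth model that has no such symmetry and satisfies a nonresonance condition, the minimax rate for either coefficient is $n^{-s/(2s+d+4)}$, where $s>2$ is their noninteger Hölder smoothness.

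*Some key words:* Aliasing; Conditional density function; Diffusion process; Identifiability; Low-frequency data; Minimax rate; Transition density.

## 1. Introduction

Continuous-time models are usually fitted to data recorded at a fixed interval $\Delta$. Suppose that a vector of $d$ economic variables follows

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1·1}$$

where $W_t$ is a $d$-dimensional Brownian motion, and write $a=\sigma\sigma^{\rm T}$. The observations form a Markov chain with transition density $p_\Delta(y|x)$. Forecasts at other horizons, and the prices of most derivatives, depend on $\mu$ and $a$. It is therefore essential to know whether $p_\Delta$ determines these functions.

Fan & Yim (2004) motivated their estimator of conditional densities by the affirmative answer for $d=1$, for which see Hansen et al. (1998). That answer rests on reversibility: a positive self-adjoint transition operator has only one self-adjoint logarithm (Hansen & Scheinkman, 1995). The nonparametric estimation theory rests on the same property. Gobet et al. (2004) found the minimax rates for scalar reflected diffusions. Nickl (2024) obtained convergence rates in several dimensions for a reversible model with a scalar diffusivity, and Alberti et al. (2024) weakened the geometric assumption needed there for algebraic rates. Löffler & Picard (2021) estimated $p_\Delta$ itself for reversible diffusions on a torus.

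Multivariate diffusions are seldom reversible. Their generators have complex eigenvalues, which $p_\Delta$ reveals only up to multiples of $2\pi i/\Delta$. Phillips (1973) and Hansen & Sargent (1983) showed that distinct linear models can consequently share a transition density, even with different diffusion matrices. The usual remedy is to impose prior restrictions on a parametric model (Blevins, 2017). To our knowledge, the extent of aliasing in the nonparametric model (1·1) has not been determined.

We show that, for smooth uniformly elliptic models with standard derivative bounds, aliasing on $\mathbb R^d$ disappears when the drift grows like a power below one. On compact state spaces we describe all aliases of every smooth elliptic model. We then obtain local minimax rates on the torus for a full diffusion matrix and a possibly irreversible drift. The main device is an analytic function of the generator that isolates a narrow band of high frequencies. On this band the transition operator reveals $a$, whichever branch of the logarithm is the correct one.

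## 2. Diffusion models and their aliases

A model is a pair $(\mu,a)$, or equivalently the generator

$$L=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+\mu\cdot\nabla. \tag{2·1}$$

Its transition operators are $P_tu(x)=\int p_t(y|x)u(y)\,dy$. An *alias* of $L$ is a different model $\tilde L$ with $\tilde P_\Delta=P_\Delta$. Coefficients are infinitely differentiable, except in § 4. On $\mathbb R^d$ we always assume uniform ellipticity, meaning that $C^{-1}I\le a\le CI$ for some constant $C$.

If there is a stationary density $f$, then

$$Lu=\frac1{2f}\operatorname{div}(fa\nabla u)+v\cdot\nabla u,\qquad v=\mu-\frac{\operatorname{div}(fa)}{2f}. \tag{2·2}$$

The field $v$ is the *current velocity*. It satisfies $\operatorname{div}(fv)=0$, and it vanishes exactly for reversible models. We study two classes on $\mathbb R^d$.

*Condition 1.* The first derivatives of $\mu$ and the first and second derivatives of $a$ are bounded, and $|\mu(x)|\le C(1+|x|)^\gamma$ for some $0\le\gamma<1$.

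*Condition 2.* The process is nonexplosive and has a stationary density, and its current velocity is bounded.

Condition 1 allows ergodic, null recurrent and transient processes. Condition 2 allows the reversible part of the drift to grow at any speed. The constants may differ from one model to another.

We also study elliptic models on a compact connected smooth manifold $M$, such as a torus or a smooth bounded domain. There (2·1) holds in local coordinates. If $M$ has a boundary, the process is reflected in the conormal direction, that is, along $a$ times the normal. Such a model has a smooth positive stationary density, and $v$ is bounded and tangent to the boundary.

A diffeomorphism $\phi$ *leaves the model invariant* if $L(u\circ\phi)=(Lu)\circ\phi$ for all smooth $u$. It *preserves* $P_\Delta$ if the same identity holds with $P_\Delta$ in place of $L$. A *continuous symmetry* of a model on $M$ is a nonzero smooth vector field, tangent to the boundary, whose flow leaves the model invariant. We identify a vector field $V$ with the operator $V\cdot\nabla$.

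## 3. Identification

### 3·1. *Linear drift*

We begin with a version of the classical counterexample.

*Example 1 (Two-factor Vasicek model).* Let $\kappa>0$ and

$$J_r=\frac{2\pi}{\Delta}\begin{pmatrix}0&-r\\ 1/r&0\end{pmatrix},\qquad \mu(x)=(J_r-\kappa I)x,\qquad a=2\kappa I-J_r-J_r^{\rm T}.$$

The matrix $a$ is positive definite for $r$ near one, and the stationary law is $N(0,I)$. Since $\exp(\Delta J_r)=I$, the transition law is $N\{e^{-\kappa\Delta}x,(1-e^{-2\kappa\Delta})I\}$ for every such $r$. Thus neither $\mu$ nor $a$ is determined. These models satisfy Condition 1 except that $\gamma=1$, and Condition 2 except that $v$ is linear.

### 3·2. *Euclidean state space*

The proofs of all theorems are in the Appendix.

**Theorem 1.** *Let two smooth uniformly elliptic models on $\mathbb R^d$ both satisfy Condition 1, or both satisfy Condition 2. If their transition densities agree at one $\Delta>0$, then they have the same drift and the same diffusion matrix.*

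There is no restriction on $\Delta$, on $d$ or on the strength of rotation in any bounded region. Example 1 shows that the range of $\gamma$ is sharp.

To see why the threshold is linear growth, consider a function concentrated near $x_0$ and oscillating with frequency $k\xi$. It is nearly an eigenfunction of $-L$, with eigenvalue $k^2\xi^{\rm T}a(x_0)\xi/2$. Reading this value from $P_\Delta$ requires accuracy $\exp(-Ck^2)$, and at that accuracy the process explores distances of order $k$. In that region the drift term has size $k^{1+\gamma}$, which is negligible beside $k^2$ precisely when $\gamma<1$. This identifies $a$. Two candidate drifts must then differ by an infinitesimal isometry, and a topological argument excludes this possibility.

### 3·3. *Compact state spaces*

On a compact space the last step can fail, and we can say exactly when.

**Theorem 2.** *Let $L$ be a smooth elliptic model on $M$ and let $\Delta>0$. Among smooth elliptic models on $M$, the following hold.*

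(i) *Every alias of $L$ has the same diffusion matrix as $L$.*

(ii) *If $L$ has no continuous symmetry, it has no alias. Otherwise it has infinitely many.*

(iii) *The diffeomorphisms preserving $P_\Delta$ form a compact Lie group $G$, with Lie algebra $\mathfrak g$ of vector fields. We have $L=\bar L+Z$, where $\bar L$ is a model invariant under $G$ and $Z\in\mathfrak g$. The models with transition operator $P_\Delta$ are exactly*

$$\bar L+Z',\qquad Z'\in\mathfrak g,\quad \exp(\Delta Z')=\exp(\Delta Z).$$

The criterion in (ii) does not involve $\Delta$. A model on $M$ is therefore identified at every sampling interval or at none.

*Example 2 (Reflected diffusions).* Let $a=I$ in a smooth bounded domain. A continuous symmetry must generate rotations of the domain. If the domain has no continuous group of rotations, the model has no alias, whatever its drift. In a disc, a rotationally invariant drift is aliased with its sum with a rigid rotation of period $\Delta$.

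## 4. Estimation of the drift and the diffusion matrix

Let $M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We observe a stationary process at times $0,\Delta,\ldots,n\Delta$, with $\Delta$ fixed. For a noninteger $s>2$ and a constant $K$, let

$$\Theta=\{\theta=(\mu,a):\ \|\mu\|_{C^s}\le K,\ \|a\|_{C^s}\le K,\ a\ge K^{-1}I\},$$

with the uniform topology. Write $\|\cdot\|_2$ for the $L^2$ norm.

As in Fan et al. (1996), we treat estimation of the conditional law as a collection of regression problems. Let $e_1,e_2,\ldots$ be the real trigonometric orthonormal basis, with $|e_l|\le\surd2$. Let $\varphi(x)$ be the vector of basis functions with frequency at most $J=\lceil n^{1/(2s+d+4)}\rceil$ in each coordinate. Regress $e_l(X_{i\Delta})$ on $\varphi(X_{(i-1)\Delta})$ by least squares, truncate the fitted function to $[-2,2]$, and call it $\hat m_l$. Let $\hat\theta=(\hat\mu,\hat a)$ be a measurable minimiser over $\Theta$ of

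$$\sum_{l\ge1}2^{-l}\|\hat m_l-P^\theta_\Delta e_l\|_2^2. \tag{4·1}$$

*Condition 3.* The model $\theta_0\in\Theta$ is infinitely differentiable and has no continuous symmetry. No two eigenvalues of its generator differ by a nonzero integer multiple of $2\pi i/\Delta$.

By Theorem 2, absence of symmetry is exactly identifiability among smooth models. The last requirement, nonresonance, holds for every reversible model. For any other given model it excludes at most countably many values of $\Delta$.

**Theorem 3.** (i) *We have $\sup_{\theta\in\Theta}E_\theta\|\hat a-a\|_\infty\to0$.*

(ii) *If $\theta_0$ satisfies Condition 3, it has a neighbourhood $\mathcal N$ in $\Theta$ such that*

$$\sup_{\theta\in\mathcal N}E_\theta\big(\|\hat\mu-\mu\|_2^2+\|\hat a-a\|_2^2\big)\le Cn^{-2s/(2s+d+4)}. \tag{4·2}$$

(iii) *Let $\theta_0$ be infinitely differentiable and satisfy the inequalities defining $\Theta$ strictly. For every neighbourhood $\mathcal N$ of $\theta_0$ there is $c>0$ such that, for large $n$ and all estimators $\check\mu$ and $\check a$,*

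$$\min\Big(\sup_{\theta\in\mathcal N}E_\theta\|\check\mu-\mu\|_2^2,\ \sup_{\theta\in\mathcal N}E_\theta\|\check a-a\|_2^2\Big)\ge cn^{-2s/(2s+d+4)}. \tag{4·3}$$

In the scalar model of Gobet et al. (2004), the diffusion function has rate $n^{-s/(2s+3)}$, that of a first derivative. For $d\ge2$ the diffusion matrix has the rate of a second derivative. The proof of (4·3) shows that this is so even when the drift and the stationary density are known.

The estimator uses $s$ and $K$, but not $\theta_0$. We do not study data-driven tuning or the numerical minimisation of (4·1), and we claim no rate on $\mathbb R^d$ or at resonant models.

## Appendix

### *Proofs*

The letters $C$ and $c$ stand for positive constants whose values are unimportant. Isometries refer to the Riemannian metric $a^{-1}$, a Killing field is a vector field whose flow consists of isometries, and $\phi_*$ denotes push-forward. We use three standard facts (Kobayashi, 1972): isometries form a Lie group; for a complete metric its Lie algebra consists of the Killing fields; and a Killing field vanishing on an open set is zero.

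In the first two lemmas $k\to\infty$, while $\delta\in(0,1)$ and $q>0$ are fixed, and

$$N=\lceil(\log k)^2\rceil,\qquad \alpha=k^{1-\delta},\qquad \omega=N^3\alpha^2,\qquad \lambda=qk^2.$$

**Lemma A1.** *Let $L$ generate a strongly continuous semigroup on a complex Hilbert space, both possibly depending on $k$. Suppose that, on its domain,*

$$\langle-Lu,u\rangle=\mathcal E(u)+\mathcal T(u),\qquad \mathcal E(u)\ge0,\qquad |\mathcal T(u)|\le C\alpha\,\mathcal E(u)^{1/2}\|u\|. \tag{A·1}$$

*Put $A=\omega-L$. For large $k$ there are bounded operators $H_t$, $t\in\mathbb R$, such that $e^{-\Delta A}H_t=H_te^{-\Delta A}=H_{t-\Delta}$. For every $\varepsilon>0$ and large $k$,*

$$\|H_0\|\le C,\qquad \|H_{\pm\Delta}\|\le Ce^{(\pm1+\varepsilon)\Delta\lambda}. \tag{A·2}$$

*Moreover, $\|H_0u-u\|\to0$ if $\|u\|=O(1)$ and $\|(L+\lambda)u\|=O(k^{3/2})$.*

*Proof.* Let $\vartheta=\pi/(3N)$. Since $|\mathcal T(u)|\le CN^{-3/2}\{\mathcal E(u)+\omega\|u\|^2\}$, the numerical range of $A$ lies in the sector $|\arg z|\le\vartheta/2$ for large $k$. As $-A$ is a generator, the spectrum lies there too, and $\|(z-A)^{-1}\|\le CN/|z|$ on the two rays $\arg z=\pm\vartheta$. Define

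$$h(w)=\exp(2-w^N-w^{-N}),\qquad H_t=\frac1{2\pi i}\int e^{tz}h(z/\lambda)(z-A)^{-1}dz,$$

where the integral runs along these rays, positively around the spectrum. For $|\arg w|\le\vartheta$ and $|w|=r$,

$$|h(w)|\le e^2\exp\{-(r^N+r^{-N})/2\}.$$

The integral therefore converges, and the product rule follows from the sectorial functional calculus (Haase, 2006, Ch. 2–3). Also,

$$\int_0^\infty\exp\{-(r^N+r^{-N})/4\}\,\frac{dr}r=\frac CN,$$

which bounds $H_0$.

For $t=\pm\Delta$ and $z=\lambda w$ we have $|e^{t(z-\lambda)}|\le e^{\Delta\lambda|w-1|}$. If $|r-1|\le\varepsilon/2$, the exponent is at most $\varepsilon\Delta\lambda$ for large $k$. Otherwise it is at most $(r^N+r^{-N})/4$, because $\log\lambda=o(N)$. This proves (A·2).

Finally, $h(1)=1$, so Cauchy's formula gives

$$H_0u-u=\frac1{2\pi i}\int\frac{h(z/\lambda)}{z-\lambda}(z-A)^{-1}(A-\lambda)u\,dz.$$

On the rays $|z-\lambda|\ge c\lambda/N$. The norm is thus at most $CN(k^{3/2}+\omega)/\lambda$, which tends to zero. □

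Call a diffeomorphism $\phi$ of $\mathbb R^d$ *tame* if $|\phi(x)|$, $|\phi^{-1}(x)|$ and $\big|\log|\det d\phi(x)|\big|$ are at most $C(1+|x|)$. The inverse of a tame map is tame.

**Lemma A2.** *Let $L$ and $\tilde L$ both satisfy Condition 1, both satisfy Condition 2, or both be models on $M$. Let $\phi$ be a $C^2$ diffeomorphism of the state space, tame in the first case, and put $Uu=u\circ\phi$.*

(i) *If $\tilde P_\Delta U=UP_\Delta$, then $(d\phi)\tilde a(d\phi)^{\rm T}=a\circ\phi$.*

(ii) *If $\phi$ is an isometry and $P_\Delta U=P_\Delta$, then $\phi$ is the identity.*

*Proof.* Fix an interior point $x_0$, local coordinates, a vector $\xi\ne0$ and a nonzero smooth function $\chi$ with compact support. Put

$$u_k(x)=k^{d/4}\chi\{k^{1/2}(x-x_0)\}e^{ik\xi\cdot x}.$$

Let $q=\xi^{\rm T}a(x_0)\xi/2$, let $\tilde q$ be the value of $\xi^{\rm T}(d\phi)\tilde a(d\phi)^{\rm T}\xi/2$ at $\phi^{-1}(x_0)$, and let $\tilde\lambda=\tilde qk^2$. The $L^2$ norms of $u_k$ and $Uu_k$ are bounded away from zero and infinity. Differentiation gives

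$$\|(L+\lambda)u_k\|_2+\|(\tilde L+\tilde\lambda)Uu_k\|_2=O(k^{3/2}). \tag{A·3}$$

We shall realise $L$ and $\tilde L$ on Hilbert spaces $\mathcal H$ and $\tilde{\mathcal H}$ so that (A·1) holds. Their norms will be equivalent to the $L^2$ norm near $x_0$ and $\phi^{-1}(x_0)$ respectively, uniformly in $k$. We shall also show that, as maps from $\mathcal H$ to $\tilde{\mathcal H}$,

$$\|U\|\le C,\qquad \|F\|\le\exp(-ck^{2+\delta}),\qquad\text{where } F=Ue^{-\Delta A}-e^{-\Delta\tilde A}U. \tag{A·4}$$

Granting this, apply Lemma A1 to $(L,\lambda)$ and $(\tilde L,\tilde\lambda)$. Since $H_0=e^{-\Delta A}H_\Delta$,

$$\tilde H_0UH_0=\tilde H_{-\Delta}UH_\Delta+\tilde H_0FH_\Delta.$$

If $\tilde q>q$, the right-hand side tends to zero in norm, by (A·4) and by (A·2) with small $\varepsilon$. However, (A·3) and Lemma A1 give $\|\tilde H_0UH_0u_k-Uu_k\|\to0$, while $\|Uu_k\|\ge c$. Hence $\tilde q\le q$. Exchanging the models and replacing $\phi$ by its inverse gives equality, which is (i).

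We now construct the spaces. Under Condition 2 or on $M$, take $\mathcal H=L^2(f)$ and $\tilde{\mathcal H}=L^2(\tilde f)$, with any $\delta$. The invariant law of $P_\Delta$ is unique, so $\phi$ carries $\tilde f$ to $f$. Thus $U$ is unitary and $F=0$. Integration by parts in (2·2) gives (A·1), with

$$\mathcal E(u)=\tfrac12\int(a\nabla u\cdot\nabla\bar u)f,\qquad \mathcal T(u)=-\int(v\cdot\nabla u)\bar uf.$$

On $\mathbb R^d$ it suffices to check this for smooth compactly supported $u$. These functions form a core for the symmetric part of (2·2), because the metric is complete (Grigor'yan, 2009, Ch. 11). They therefore form a core for $L$, since $v\cdot\nabla$ has relative bound zero.

Under Condition 1, take a common exponent $\gamma$ and set $\delta=(1-\gamma)/3$ and $R=k^{1+2\delta}$. Then $R^\gamma\le\alpha$ and $\alpha R=k^{2+\delta}$. Impose Dirichlet conditions for $L$ on $\Omega=\{|x|<R\}$ and for $\tilde L$ on $\tilde\Omega=\phi^{-1}(\Omega)$. Using exponential weights as in Davies (1989), let

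$$\mathcal H=L^2(\Omega,e^{2\alpha\psi}dx),\qquad \psi(x)=(|x-x_0|-1)_+,\qquad \tilde{\mathcal H}=L^2(\tilde\Omega,dx).$$

Integration by parts gives (A·1) for $L$, with

$$\mathcal E(u)=\tfrac12\int(a\nabla u\cdot\nabla\bar u)e^{2\alpha\psi},\qquad 
\mathcal T(u)=\int\{(\alpha a\nabla\psi-\mu+\tfrac12\operatorname{div}a)\cdot\nabla u\}\bar u\,e^{2\alpha\psi}.$$

The same calculation with $\psi=0$ applies to both models. In particular, $e^{-\Delta A}$ and $e^{-\Delta\tilde A}$ are contractions in the unweighted norms. By tameness, $U$ has norm at most $C$ from $\mathcal H$ to $\tilde{\mathcal H}$, and at most $e^{CR}$ between the unweighted spaces.

To bound $F$, split a function at $|x|=\eta R$, where $\eta$ is a small constant. If $w$ vanishes on $|x|<\eta R$, then

$$\|Fw\|_2\le2e^{CR}\|w\|_2\le2e^{CR-\eta\alpha R/2}\|w\|_{\mathcal H}.$$

Suppose instead that $w$ is supported in $|x|\le\eta R$. Let $Q=e^{\Delta\omega}e^{-\Delta A}$ be the transition operator of the process killed on leaving $\Omega$. By the Cauchy–Schwarz inequality,

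$$|(P_\Delta-Q)w(x)|^2\le (P_\Delta|w|^2)(x)\ {\rm pr}_x(X\text{ leaves }\Omega\text{ by time }\Delta,\ |X_\Delta|\le\eta R).$$

On this event the path crosses an annulus whose radii and width are of order $R$. During the crossing the drift contributes only $O(R^\gamma)$, so the martingale part oscillates by at least $cR$. Its quadratic variation is bounded, and the probability is therefore at most $Ce^{-cR^2}$.

The formal adjoint of $L$ has a bounded zero-order coefficient, so the maximum principle gives $\int P_\Delta|w|^2\le C\int|w|^2$. Hence

$$\|(P_\Delta-Q)w\|_{L^2(\Omega)}\le Ce^{-cR^2}\|w\|_2. \tag{A·5}$$

For small $\eta$, tameness places a similar annulus between the support of $Uw$ and the boundary of $\tilde\Omega$. The analogue of (A·5) thus holds for $\tilde L$ and $Uw$. Since

$$e^{\Delta\omega}Fw=(\tilde P_\Delta-\tilde Q)Uw-U(P_\Delta-Q)w,$$

we obtain $\|Fw\|_2\le Ce^{CR-cR^2}\|w\|_{\mathcal H}$. The two bounds prove (A·4), and (i) is established.

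For (ii), take $\tilde L=L$ and $w=Uu_k-u_k$. Under Condition 1 use the unweighted space $L^2(\Omega)$, and otherwise use $L^2(f)$. As $\phi$ is an isometry, $\tilde\lambda=\lambda$, so $\|H_0w-w\|\to0$. As $P_\Delta w=0$, the function $e^{-\Delta A}w$ is zero, or has norm at most $Ce^{-cR^2}$ by (A·5). Thus $H_0w=H_\Delta e^{-\Delta A}w\to0$, and so $\|w\|\to0$. This is impossible if $\phi(x_0)\ne x_0$, since $u_k$ and $Uu_k$ then have disjoint supports for large $k$. □

**Lemma A3.** *Let $L$ be as in Lemma A2. Let $V$ be a smooth vector field such that $L+V$ is a nonexplosive model with the same $p_\Delta$. Assume that $|V|+|\operatorname{div}V|\le C(1+|x|)$ under Condition 1, and that $V$ is bounded under Condition 2. Then $V$ is a Killing field whose flow preserves $P_\Delta$.*

*Proof.* On $M$, the two models have the same $a$ and $f$. Hence $V$ is the difference of their current velocities and is tangent to the boundary. In all cases, therefore, its flow $\phi_\tau$ exists for all $\tau$.

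The backward and forward equations give $L_xp_\Delta=L_y^*p_\Delta$, the commutation relation used by Hansen & Scheinkman (1995). Subtracting it from the same relation for $L+V$ gives

$$V(x)\cdot\nabla_xp_\Delta(y|x)+\operatorname{div}_y\{V(y)p_\Delta(y|x)\}=0.$$

Thus $p_\Delta(\phi_\tau y|\phi_\tau x)\det d\phi_\tau(y)$ does not depend on $\tau$, so $\phi_\tau$ preserves $P_\Delta$. Under Condition 1, the bounds on $V$ make $\phi_\tau$ tame. Lemma A2(i), with $\tilde L=L$, shows that it is an isometry. □

Now let the state space be $\mathbb R^d$. By uniform ellipticity, isometries and their inverses have uniformly bounded derivatives. The flow $\phi_\tau$ of a Killing field $Y$ has constant Riemannian speed along each orbit, so $|\phi_\tau(x)-x|\le C|\tau||Y(x)|$. Consequently, for every continuous field $B$ with $|B(x)|=o(|x|)$,

$$\sup_{|x|\le1}|\phi_{\tau*}B(x)|=o(|\tau|)\qquad(|\tau|\to\infty). \tag{A·6}$$

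Let $\mathfrak n$ be the space of Killing fields that are $o(|x|)$. Part (i) below is a form of the theorem of Newman (1931), proved by the classical device of averaging over orbits.

**Lemma A4.** (i) *If $V\in\mathfrak n$ and its flow is the identity at some time $T>0$, then $V=0$.*

(ii) *Any two fields in $\mathfrak n$ commute.*

*Proof.* For (i), let $\Psi(x)=T^{-1}\int_0^T\phi_\tau(x)\,d\tau$. Then $|\Psi(x)-x|=o(|x|)$. For each $y$, the map $x\mapsto y+x-\Psi(x)$ sends a large ball into itself, so $\Psi$ is onto by Brouwer's theorem. On the other hand, $\Psi$ is constant on orbits, so $(d\Psi)V=0$. If $V\ne0$, it is nonzero on a dense set, and $\det d\Psi$ vanishes identically. By Sard's theorem the image of $\Psi$ then has measure zero, a contradiction.

For (ii), note that $\mathfrak n$ is finite-dimensional and invariant under push-forward by isometries, so it is a Lie algebra. The supremum over the unit ball is a norm on it. For $Y\in\mathfrak n$, (A·6) shows that $\exp(\tau\operatorname{ad}Y)$ has norm $o(|\tau|)$ on $\mathfrak n$. Hence $\operatorname{ad}Y$ is diagonalisable over $\mathbb C$, with purely imaginary eigenvalues.

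We use the theorems of Levi, Weyl and Lie (Knapp, 2002). A nonzero semisimple subalgebra of $\mathfrak n$ would have negative definite Killing form. It would generate a compact group, which contains a circle, contrary to (i). Thus $\mathfrak n$ is solvable. For $Y\in[\mathfrak n,\mathfrak n]$, the map $\operatorname{ad}Y$ is then nilpotent as well as diagonalisable, and so vanishes. It follows that $(\operatorname{ad}Y)^2=0$ for every $Y\in\mathfrak n$, and therefore $\operatorname{ad}Y=0$. □

We need one further observation. If the flow $\phi_t$ of $V$ leaves $L$ invariant, Itô's formula shows that $\phi_t(X_t)$ is the diffusion with generator $L+V$. Its transition operator at time $t$ is therefore

$$u\mapsto P_t(u\circ\phi_t). \tag{A·7}$$

*Proof of Theorem 1.* Lemma A2(i), with $\phi$ the identity, gives $\tilde a=a$. By Lemma A3, $V=\tilde\mu-\mu$ belongs to $\mathfrak n$, and its flow $\phi_\tau$ preserves $P_\Delta$.

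Write $L=S+B$. Under Condition 1, let $S$ be half the Laplace–Beltrami operator, so that the field $B$ is $O\{(1+|x|)^\gamma\}$ and has bounded first derivatives. Under Condition 2, let $S$ be the symmetric part of (2·2) and $B=v$. In either case $\phi_\tau$ leaves $S$ invariant, since it is an isometry and, in the second case, preserves $f$. The process $\phi_\tau(X_t)$, for fixed $\tau$, thus has transition density $p_\Delta$ and generator

$$L+V_\tau,\qquad V_\tau=\phi_{\tau*}B-B.$$

Under Condition 2, $V_\tau$ is bounded. Under Condition 1 it is $O\{(1+|x|)^\gamma\}$, and so is its divergence. Indeed, the Riemannian divergence commutes with isometries, and it differs from the Euclidean divergence by at most a constant times the length of the field. Lemma A3 therefore gives $V_\tau\in\mathfrak n$.

By Lemma A4(ii), $\phi_{t*}V_\tau=V_\tau$, so

$$V_{\tau+t}=\phi_{t*}V_\tau+V_t=V_\tau+V_t.$$

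Thus $V_{m\tau}=mV_\tau$ for all integers $m$, whereas $V_{m\tau}=o(m)$ on the unit ball by (A·6). Hence $V_\tau=0$, which means that the flow of $V$ leaves $L$ invariant.

Now (A·7) gives $P_\Delta(u\circ\phi_\Delta)=\tilde P_\Delta u=P_\Delta u$. By Lemma A2(ii), $\phi_\Delta$ is the identity, and by Lemma A4(i), $V=0$. □

*Proof of Theorem 2.* Lemma A2(i) gives (i). It also shows that $G$ is a closed subgroup of the compact Lie group of isometries of $M$. By Lemma A3, every model with transition operator $P_\Delta$ lies in $L+\mathfrak g$. This applies to $\phi_*L$ for each $\phi\in G$.

Let $\bar L$ be the average of $\phi_*L$ under the Haar measure of $G$. Then $\bar L$ is invariant under $G$, and $Z=L-\bar L\in\mathfrak g$. By (A·7), the model $\bar L+Z'$ has transition operator $u\mapsto\bar P_\Delta\{u\circ\exp(\Delta Z')\}$. Lemma A2(ii), applied to $\bar L$, shows that this equals $P_\Delta$ exactly when $\exp(\Delta Z')=\exp(\Delta Z)$. This proves (iii).

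A continuous symmetry of $L$ belongs to $\mathfrak g$. Hence, if $\mathfrak g=\{0\}$, there is neither a continuous symmetry nor an alias. Otherwise $Z$ lies in the Lie algebra $\mathfrak t\ne\{0\}$ of a maximal torus of $G$. Each nonzero $V\in\mathfrak t$ commutes with $\bar L$ and $Z$, and so is a continuous symmetry of $L$. Infinitely many of these fields satisfy $\exp(\Delta V)={\rm id}$, and each gives an alias $L+V$. This proves (ii). □

For Theorem 3, fix $s_0$ with $2<s_0<\min(s,3)$. The set $\Theta$ is compact in $C^{s_0}$, and this topology agrees on $\Theta$ with the uniform one. The Gaussian bounds of Aronson (1968) and the parabolic Schauder and energy estimates (Friedman, 1964) give, uniformly over $\Theta$, that $c\le p_\Delta\le C$ and

$$\|P_tu\|_{C^{s+2}}+\|\partial_tP_tu\|_{C^{s+2}}\le C\|u\|_1\qquad(\Delta/2\le t\le\Delta), \tag{A·8}$$

$$\|P_tu\|_{C^{s_0}}\le C\|u\|_{C^{s_0}},\qquad \|P_tu\|_2\le C\|u\|_2\qquad(0\le t\le\Delta). \tag{A·9}$$

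For two models we have Duhamel's formula,

$$P'_t-P_t=\int_0^tP'_\tau(L'-L)P_{t-\tau}\,d\tau. \tag{A·10}$$

By (A·9), (A·10) and interpolation, $\theta\mapsto P^\theta_tu$ is continuous into $C^2$ for smooth $u$. For $t>0$, the map $\theta\mapsto P^\theta_t$ is also continuous in the $L^2$ operator norm, because the associated sectorial forms on $H^1$ vary continuously in norm. Put

$$D(\theta,\theta')^2=\sum_l2^{-l}\|(P^\theta_\Delta-P^{\theta'}_\Delta)e_l\|_2^2.$$

**Lemma A5.** *Under Condition 3, $\|\theta-\theta'\|_2\le CD(\theta,\theta')^{s/(s+2)}$ for all $\theta$ and $\theta'$ in a neighbourhood of $\theta_0$ in $\Theta$.*

*Proof.* By (A·8) and interpolation, $w=(P^\theta_\Delta-P^{\theta'}_\Delta)e_l$ satisfies $\|w\|_{H^2}\le C\|w\|_2^{s/(s+2)}$. It therefore suffices to find an integer $m$ such that, near $\theta_0$,

$$\|\theta-\theta'\|_2\le C\max_{l\le m}\|(P^\theta_\Delta-P^{\theta'}_\Delta)e_l\|_{H^2}.$$

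Suppose that there is none. Then there are $\theta_j\ne\theta_j'$, both tending to $\theta_0$, for which

$$B_j=\frac{L_j'-L_j}{\|\theta_j'-\theta_j\|_2},\qquad T_j=\frac{P'_{j,\Delta}-P_{j,\Delta}}{\|\theta_j'-\theta_j\|_2}$$

satisfy $\|T_je_l\|_{H^2}\to0$ for every $l$. By (A·9) and (A·10), $\|T_ju\|_2\le C\|u\|_{C^{s_0}}$. Hence $\|T_ju\|_2\to0$ for every smooth $u$.

The coefficients of $B_j$ have $L^2$ norm one. Along a subsequence they converge weakly to the coefficients of an operator $B$. Write $L$ and $P_t$ for the operators at $\theta_0$. Passing to the limit in (A·10) gives, for smooth $u$,

$$\int_0^\Delta P_tBP_{\Delta-t}u\,dt=0. \tag{A·11}$$

Keldysh's theorem states that a relatively compact perturbation of a self-adjoint operator with resolvent in a Schatten class has complete generalised eigenvectors (Gohberg & Krein, 1969, Ch. V). It applies to $L$ and $L^*$. Let $\mathcal A$ be the span of the generalised eigenfunctions of $L$, which are smooth. Applying powers of $(1-L)^{-1}$ shows that $\mathcal A$ is dense in every Sobolev space, and hence in $C^2$.

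Take two eigenvalues $z$ and $z'$. Let $Y$ be the restriction of $B$ to the generalised eigenspace for $z$, followed by the spectral projection for $z'$. By (A·11), $\int_0^\Delta e^{tL}Ye^{-tL}dt=0$. As a linear map of the matrix $Y$, this integral has the single eigenvalue $\int_0^\Delta e^{t(z'-z)}dt$, which is nonzero by Condition 3. Thus $Y=0$. Completeness for $L^*$ gives $B=0$ on $\mathcal A$, and so $B=0$.

It remains to upgrade weak convergence to strong convergence. Each generator commutes with its own transition operator, so for a trigonometric polynomial $u$,

$$B_jP'_{j,\Delta}u=P'_{j,\Delta}B_ju-L_jT_ju+T_jL_ju.$$

The first term on the right tends to zero in $L^2$, since $B_ju\to0$ weakly and $P'_{j,\Delta}$ converges in norm to a compact operator. The second does so because $T_ju\to0$ in $H^2$. The third does so because $L_ju$ converges in $C^{s_0}$ to a smooth function.

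Since $\|B_jw\|_2\le C\|w\|_{C^2}$, we deduce that $B_jP_\Delta u\to0$ in $L^2$, first for trigonometric polynomials and then for all smooth $u$. As $P_\Delta\mathcal A=\mathcal A$, it follows that $B_jw\to0$ for every $w\in C^2$. Taking $w$ locally linear or quadratic shows that the coefficients of $B_j$ tend to zero in $L^2$, a contradiction. □

*Proof of Theorem 3*(i) *and* (ii). Let $\nu=(2J+1)^d$, so that $|\varphi|^2=\nu$, and let $\hat\Sigma$ be the empirical second-moment matrix of the regressors. Since $p_\Delta\ge c$, the chain can be constructed so that at each step, independently with probability $c$, the new state is drawn uniformly. Thus $n\hat\Sigma$ dominates a sum of $n-1$ independent positive semidefinite matrices, each with mean $cI$ and norm at most $\nu$.

By the matrix Chernoff inequality (Tropp, 2012), the smallest eigenvalue of this sum exceeds $c(n-1)/2$, except with probability at most $\nu\exp\{-c(n-1)/(8\nu)\}$. On that event $\hat\Sigma^{-1}$ is bounded. The regression errors are bounded martingale differences, so they contribute at most $C\nu/n$ to the mean squared error.

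By (A·8) and Jackson's theorem, $P_\Delta e_l$ is uniformly within $CJ^{-s-2}$ of the span of the regressors. On the same event, this remainder contributes at most $CJ^{-2s-4}$. Truncation controls the exceptional event. These bounds are uniform in $l$ and $\theta$, so (4·1) and the triangle inequality give

$$\sup_{\theta\in\Theta}E_\theta D(\hat\theta,\theta)^2\le Cn^{-2(s+2)/(2s+d+4)}. \tag{A·12}$$

On the torus, with $\phi$ the identity, the proof of Lemma A2(i) works in $L^2(dx)$ and needs only $C^2$ coefficients. Thus $D(\theta,\theta')=0$ implies $a=a'$ throughout $\Theta$. By compactness, for every $\varepsilon>0$ we have $\|a-a'\|_\infty\le\varepsilon+C_\varepsilon D(\theta,\theta')$. This proves (i).

If $D(\theta,\theta_0)=0$, the proof of Lemma A3 shows that the $C^2$ field $\mu-\mu_0$ is a Killing field of a smooth metric. It is therefore smooth, and Theorem 2 gives $\theta=\theta_0$. By compactness, $D(\theta,\theta')$ is bounded away from zero when $\theta$ is close enough to $\theta_0$ and $\theta'$ is outside the neighbourhood in Lemma A5. For such $\theta$, the inequality of that lemma thus holds for every $\theta'\in\Theta$. Now (4·2) follows from (A·12) and Jensen's inequality. □

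*Proof of Theorem 3*(iii). Let $f$ be the stationary density of $\theta_0$, and let $\chi$ be a nonzero smooth function with compact support in $(0,1)^d$. Let $\Gamma$ be the $d\times d$ matrix field whose upper left block is

$$\begin{pmatrix}\partial_2^2\chi&-\partial_1\partial_2\chi\\-\partial_1\partial_2\chi&\partial_1^2\chi\end{pmatrix}$$

and whose other entries vanish. It is symmetric, and its columns have zero divergence. Put $h=1/J$ and $\varepsilon=c_0h^s$. For signs $\zeta_j$, indexed by $j\in\{0,\ldots,J-1\}^d$, let

$$\Gamma_\zeta(x)=\varepsilon f(x)^{-1}\sum_j\zeta_j\Gamma(x/h-j).$$

We use two families of models. In the first, $\Gamma_\zeta$ is added to $a_0$. In the second, its first column is added to $\mu_0$. Both lie in $\mathcal N$ for small $c_0$ and large $n$.

The change in the generator is symmetric in $L^2(f)$ for the first family and antisymmetric for the second. Hence $f$ remains stationary. Moreover, the adjoints in $L^2(f)$ are uniformly elliptic diffusion generators with coefficients bounded in $C^s$, so (A·8) and (A·9) apply to them too.

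Let $L$ and $L'$ belong to one family and differ in one sign, and put $B=L'-L$. The coefficients of $B$ are constant multiples of $\varepsilon h^2f^{-1}$ times second derivatives of $\chi(x/h-j)$. For $\|u\|_1\le1$ and $t\le\Delta/2$, put $w_t=BP_{\Delta-t}u$. Two integrations by parts, together with (A·8) and $s>2$, give

$$\|w_t\|_{H^{-2}}+\|\partial_tw_t\|_{H^{-2}}\le C\varepsilon h^{2+d/2}.$$

Let $g_t=(1-L')^{-1}w_t$. By duality with the $H^2$ elliptic estimate for the adjoint of $L'$, the same bound holds for $\|g_t\|_2+\|\partial_tg_t\|_2$. Since

$$P_t'w_t=P_t'g_t-\partial_t(P_t'g_t)+P_t'\partial_tg_t,$$

the operator $\int_0^{\Delta/2}P_t'BP_{\Delta-t}\,dt$ has norm at most $C\varepsilon h^{2+d/2}$ from $L^1$ to $L^2$. Its Hilbert–Schmidt norm obeys the same bound. The integral over $[\Delta/2,\Delta]$ has an adjoint of the same form. By (A·10),

$$\|p'_\Delta-p_\Delta\|_2^2\le C\varepsilon^2h^{d+4}.$$

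The initial laws agree and $p'_\Delta\ge c$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $Cn\varepsilon^2h^{d+4}\le C$. There are $h^{-d}$ signs, acting on disjoint cubes. Changing one moves the perturbed coefficient by at least $c\varepsilon^2h^d$ in squared $L^2$ distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk in each family below by $c\varepsilon^2$, which is (4·3). □
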